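# Manifold-regression matches source modeling when sources outnumber sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression in the tangent space of covariance matrices is a standard way to predict from magneto- and electroencephalography (M/EEG) without a head model. Its known guarantees rest on an invertible mixing matrix. However, sources outnumber sensors, anatomy differs between subjects, and cleaning reduces the rank of the data. In this article, we analyze a high-dimensional model that has all three features, with independent source powers, incoherent source patterns and isotropic variability between subjects. We prove that tangent-space ridge regression makes asymptotically the same predictions as ridge regression on the unobserved source powers, with a deformed link function and a larger penalty. Both effects can be undone. The resulting pipeline attains the Bayes risk of an oracle that observes every source, from the same number of subjects and without estimating any mixing matrix. The usual geometric vectorization does not: it is inconsistent for log-linear targets at every fixed source-to-sensor ratio above one. We find the exact ratio up to which a single corrected vectorization is consistent, and give its formula. Finally, we show that individual anatomy can become indispensable beyond $P^{3/2}$ sources for $P$ sensors.

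## 1 Introduction

M/EEG sensors record superpositions of the fields produced by many neuronal populations. Quantities such as age or cognitive state are commonly modeled as functions of the powers of these sources. Estimating the powers calls for an anatomical scan and a forward model for each subject. It is therefore important to know what is lost when this step is skipped.

Sabbagh et al. [1] gave a first answer. They proved that a target which is linear in the log-powers is also linear in the affine-invariant tangent vectors of the sensor covariances. Their proof requires a square invertible mixing matrix, common to all subjects. Their own data are far from this setting: the covariances have rank about 70, whereas the source model has 448 regions and is specific to each subject. Yet the Riemannian method predicted age with an error of 8.1 years, against 7.4 years for source modeling.

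Later work has examined violations of the model numerically [2, 3] and has shown how to align domains with different invertible mixing matrices [4, 5]. Underdetermined mixtures can be identified blindly [6], but this means estimating a shared mixing matrix. To our knowledge, there is no guarantee for tangent-space regression with a nonlinear link and more sources than sensors, and no comparison of its risk with that of source modeling.

In this work, we provide both. We show that, in high dimension, extra sources, individual mixing matrices and rank reduction only change the link and the penalty of an equivalent source-space regression (Theorem 1). We deduce that a tuned pipeline is asymptotically as accurate as perfect source modeling (Theorem 2). We then determine when a fixed vectorization is consistent (Theorem 3) and locate a regime where individual anatomy is needed (Theorem 4).

Several tools come from elsewhere. The function $w$ in Section 3.2 is the subordination function of free compression [7, 8, 9]. Kunisky [10] obtained the corresponding limiting spectrum for Bernoulli weights and deterministic frames of nearly minimal coherence. Regression requires control of the covariance operator of the features, which we obtain under a condition that is also necessary. The proof uses the coherent potential expansion [11] and a recursive moment estimate in the spirit of [12]. That weak nonlinear features act as a ridge penalty is known for kernel matrices [13, 14], and so is the benefit of removing this penalty [15].

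**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\langle X,Y\rangle$ and $\|X\|_F$ for the Frobenius product and norm, and $x_+=\max(x,0)$. Scalar functions act on symmetric matrices through their eigenvalues. Their sup norms and Lipschitz constants are taken on a fixed interval containing the spectra. For a function $h$ of a source power $p$, we set $\operatorname{Var}h=\operatorname{Var}h(p)$, and call $h$ centered if $\mathbb Eh(p)=0$.

**Background and M/EEG generative model.** There are $P$ sensors and $Q\ge P$ decorrelated sources, and $\rho=P/Q$. Subjects $i=1,\dots,N$ are used for training and subject $0$ for testing. As in the propositions of [1], we work with exact covariances:
$$
C_i=LA_iD_iA_i^\top L^\top,\qquad D_i=\operatorname{diag}(p_{i,1},\dots,p_{i,Q}),\qquad y_i=\sum_{j=1}^Q\alpha_jf(p_{i,j})+\varepsilon_i. \tag{1}
$$
The mixing matrix of subject $i$ is $LA_i$. The factor $L\in\mathbb R^{P\times P}$ is an arbitrary invertible matrix. The matrices $A_i\in\mathbb R^{P\times Q}$ are i.i.d. and are described in Section 2.2.

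The powers are i.i.d., with a fixed density bounded above and below by positive constants on its support $[p_-,p_+]\subset(0,\infty)$. We choose units so that $\mathbb Ep=1$. The link $f$ is continuous and centered. As in [16], risks are averaged over weights $\alpha\sim\mathcal N(0,I_Q/Q)$ and noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$. All these variables are independent.

## 2 Theoretical background to model underdetermined mixtures

### 2.1 Spectral vectorizations

Given a reference $\overline C$ and a Lipschitz function $g$, we use the features
$$
\Phi_i=g\big(\overline C^{-1/2}C_i\,\overline C^{-1/2}\big).
$$
The choice $g=\log$ is the geometric vectorization of [1]. We take $\overline C=\mathbb EC_i$, and treat estimated references in Proposition 5. The inner products of the features are affine-invariant, even if the $C_i$ are rank deficient.

**Regression in the tangent space.** Let $\overline\Phi$ and $\bar y$ be the training averages. Define
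$$
K_{ii'}=\frac{\langle\Phi_i-\overline\Phi,\Phi_{i'}-\overline\Phi\rangle}{\rho P},\qquad k_i=\frac{\langle\Phi_i-\overline\Phi,\Phi_0-\overline\Phi\rangle}{\rho P},
$$
$$
\hat y(g,\lambda,\tau)=\bar y+k^\top\big((K-\tau I)_++\lambda I\big)^{-1}y. \tag{2}
$$
For $\tau=0$ this is ordinary ridge regression with an intercept. The factor $\rho$ in the normalization can be absorbed in $g$.

**Regression in source space.** For a centered link $h$, let $X_h$ be the $N\times Q$ matrix with entries $h(p_{i,j})/\sqrt Q$, and let $x_h$ be the corresponding vector for subject $0$. Put $K_h=X_hX_h^\top$, $k_h=X_hx_h$ and
$$
\hat y_{\rm src}(h,\lambda)=k_h^\top(K_h+\lambda I)^{-1}y.
$$
Consider an oracle that knows the training labels, $f$, all mixing matrices and all source powers. Its posterior mean for $y_0$ is $\hat y_{\rm src}(f,\sigma^2)$. Its mean squared error $\mathcal R^*$ is thus a lower bound for every method, with or without source modeling.

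### 2.2 Coherence and variability of mixing matrices

**Coherence.** Every mixing matrix of rank $P$ can be written $LU$ with $UU^\top=I_P$. We call $U=[u_1,\dots,u_Q]$ the *template*, and set
$$
\Pi=U^\top U,\qquad \mu^4=\frac1Q\sum_{j,k}(\Pi-\rho I)_{jk}^4 .
$$
The coherence $\mu$ is small when the whitened patterns have similar lengths and few pairs are aligned. Since $\mu^2\le\max_{j,k}|(\Pi-\rho I)_{jk}|$, it suffices that these entries tend to zero, at any rate.

If the patterns are i.i.d. centered Gaussian vectors with any invertible covariance, then $\Pi$ is a uniform projector. Its quadratic forms at unit vectors follow a Beta law, and polarization gives $\mathbb E\mu^4=O(P^2/Q^3)$. In what follows, $U$ is deterministic.

**Variability between subjects.** For a fixed constant $\Lambda$, we assume:

- **(A1)** $OA_iO'^\top$ has the law of $A_i$ whenever $O,O'$ are orthogonal and $OUO'^\top=U$.
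- **(A2)** $\|A_i\|\le\Lambda$, and $\mathbb EA_i=\kappa_0U$ with $\kappa_0\ge1/\Lambda$.
- **(A3)** $\mathbb E|F(A_i)-\mathbb EF(A_i)|^4\le\Lambda/P^2$ for every real $F$ that is 1-Lipschitz for $\|\cdot\|_F$.

By (A1), $\mathbb EA_iA_i^\top$ is a multiple of $I_P$. Moving a scalar into $L$, we take it equal to $I_P$. Then $\overline C=LL^\top$ and, up to a fixed rotation,
$$
\Phi_i=g(S_i),\qquad S_i=A_iD_iA_i^\top .
$$

The case $A_i=U$ is called *shared mixing*. A richer example is
$$
A_i\propto M_i(U+aE_i). \tag{3}
$$
Here $E_i$ has i.i.d. $\mathcal N(0,1/Q)$ entries, with singular values then clipped at 3. The independent matrix $M_i$ projects on a uniformly random subspace whose dimension is a fixed fraction of $P$. This models individual anatomy, of any fixed amplitude $a$, followed by individual rank reduction. Condition (A3) follows from concentration for Gaussian and Haar matrices [17], because clipping is 1-Lipschitz.

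The *proportional regime* means that $P\to\infty$, $\rho$ has a positive limit, $\mu\to0$, $N\to\infty$ and $N=O(Q)$.

## 3 Manifold-regression with more sources than sensors

### 3.1 Equivalence with regression in source space

Drop the subject index and write $\Phi^\circ=g(S)-\mathbb Eg(S)$. The *effective link* and the *implicit penalty* of $g$ are
$$
h_g(x)=\frac1{\rho P}\sum_j\mathbb E\big[u_j^\top\Phi^\circ u_j\mid p_j=x\big],\qquad
\tau_g=\Big(\frac{\mathbb E\|\Phi^\circ\|_F^2}{\rho P}-\operatorname{Var}h_g\Big)_+ .
$$

**Theorem 1 (Equivalence).** *In the proportional regime, for every fixed Lipschitz $g$,*
$$
\frac1Q\,\mathbb E\Big(\langle\Phi_1^\circ,\Phi_2^\circ\rangle-\rho^2\sum_jh_g(p_{1,j})h_g(p_{2,j})\Big)^2\to0. \tag{4}
$$
*For every fixed $\lambda>0$ and all $0\le\tau\le\tau_g$,*
$$
\mathbb E\big(\hat y(g,\lambda,\tau)-\hat y_{\rm src}(h_g,\lambda+\tau_g-\tau)\big)^2\to0. \tag{5}
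$$
*Conversely, for shared mixing and $g(x)=x$, if (4) holds with any centered link in place of $h_g$, then $\mu\to0$.*

The proof is in Appendix 6.3. For shared mixing and $Q=P$, we have $h_g=g-\mathbb Eg(p)$ and $\tau_g=0$, which is the mechanism found in [1]. In general $h_g$ differs from $g$, but every polynomial link can be reached. This leads to our main result.

**Theorem 2 (Optimality without source modeling).**

*(a) Assume the proportional regime. Alternatively, assume $Q=P^{1+o(1)}$, $\mu\le P^{-c}$ for some $c>0$, $N\to\infty$ and $N=O(Q)$. For every continuous centered $f$, there are polynomials $g_P$ and numbers $\tau_P\ge0$ such that*
$$
\mathbb E\big(\hat y(g_P,\sigma^2,\tau_P)-y_0\big)^2-\mathcal R^*\to0 .
$$

*(b) Enumerate the triples $(g,\lambda,\tau)$ with $g$ a rational polynomial and $\lambda>0$, $\tau\ge0$ rational. Hold out $\lfloor\sqrt N\rfloor$ training subjects. Fit the first $M$ triples on the others, with $P$ in place of $\rho P$ in $K$ and $k$, and keep the fit with the least held-out squared error. In the proportional regime, its risk $\mathcal R_M$ satisfies*
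$$
\lim_{M\to\infty}\limsup_{P\to\infty}\,(\mathcal R_M-\mathcal R^*)=0 .
$$

The proof is in Appendix 6.4. The procedure in (b) does not use $f$, $\sigma$, $Q$ or any mixing matrix. It has $P(P+1)/2$ features, yet it matches the oracle with $O(P)$ subjects.

### 3.2 Consistency of a fixed vectorization

We now consider shared mixing, and let $\rho$ denote the limit of $P/Q$. The spectra lie in $[p_-,p_+]$, so $g=\log$ is allowed.

Consider predictors $\beta_0+\langle B,\Phi_0\rangle$ with $\mathbb E\|B\|_F^2=O(1)$. The pair $(\beta_0,B)$ may depend on anything except the test subject, including $\alpha$ and $U$. This class contains the predictors (2) with fixed parameters, and the exact predictor of [1] when $Q=P$. The *bias* of $g$ is the infimum over this class of $\liminf_P(\text{risk}-\sigma^2)$. We call $g$ *consistent* if its bias is zero. Put
$$
m(w)=\mathbb E\frac1{p-w},\qquad Z(w)=w+\frac{1-\rho}{m(w)},\qquad \rho_c=\frac{\operatorname{Var}(1/p)}{\mathbb E[1/p^2]}.
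$$

**Theorem 3 (Sharp threshold).** *Assume shared mixing and the proportional regime, with $\rho<1$.*

*(a) There is an analytic self-map $w$ of the upper half-plane with $Z(w(\zeta))=\zeta$ and $w(\zeta)\sim\zeta/\rho$ at infinity. Define measures $\nu_p$ by*
$$
\int\frac{d\nu_p(x)}{x-\zeta}=\frac1{p-w(\zeta)}. \tag{6}
$$
*Then $h_g$ converges to $h_g^\infty$, the centered version of $p\mapsto\rho^{-2}\int g\,d\nu_p$. The bias of $g$ equals $\min_{c\in\mathbb R}\operatorname{Var}(f-c\,h_g^\infty)$.*

*(b) For $f=\log-\,\mathbb E\log p$, the geometric vectorization is not consistent.*

*(c) For this link, a consistent Lipschitz $g$ exists if and only if $\rho>\rho_c$. In that case, for $x_1>Z(0)$ close enough to $Z(0)$, one may take $g_*$ constant below $x_1$ and*
$$
g_*'(x)=\rho^2\int_{-\infty}^0\frac{dw}{(x-Z(w))^2}\qquad(x>x_1). \tag{7}
$$
*It satisfies $h_{g_*}^\infty=f$.*

The proof is in Appendix 6.5. At $\rho=1$, formula (7) gives $g_*'(x)=1/x$, so $g_*$ is a deformation of the geometric vectorization. When $\rho\le\rho_c$, Theorem 2 still applies, but $g$ must change as the required accuracy increases.

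### 3.3 When individual anatomy is needed

Some restriction on $Q$ is unavoidable, whatever the method.

**Theorem 4 (Value of individual anatomy).** *Let $A_i\propto(I_P+E_i)U$, where $E_i$ is $P\times P$ with i.i.d. $\mathcal N(0,1/P)$ entries and singular values then clipped at 3. This satisfies (A1)–(A3). Let $P\to\infty$, and consider predictors that know $\alpha,f,L,U$ and observe only $C_0$.*

*(a) If $Q/P^{3/2}\to\infty$, their least risk tends to the chance level $\operatorname{Var}f+\sigma^2$. Yet if $Q\le P(P+1)/2$, then for almost every $U$ the pair $(C_0,LA_0)$ determines all source powers, with probability tending to one.*

*(b) If $Q/P^{3/2}\to0$ and $\mu=o(\rho)$, their least risk tends to $\sigma^2$.*

The proof is in Appendix 6.6. Gaussian patterns satisfy the coherence condition in (b) with high probability.

### 3.4 Learning the reference

**Proposition 5 (Estimated references).** *In the proportional regime, compute $\overline C$ from $n$ additional unlabeled subjects. The following statements hold conditionally on these subjects, on an event of probability tending to one.*

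- *If $\overline C$ is their average and $n/\log P\to\infty$, Theorems 1, 2(b) and 3 remain valid.*
- *For shared mixing and $g=\log$, if $\overline C$ is their geometric mean and $n\to\infty$, then (4), (5) and Theorem 3(b) remain valid.*

The proof is in Appendix 6.7.

## 4 Examples

**Damping of curvature.** With shared mixing, $S-I=U(D-I)U^\top$. Up to constants, the conditional expectations of $u_j^\top(S-I)u_j$ and $u_j^\top(S-I)^2u_j$ given $p_j$ are $\Pi_{jj}^2(p_j-1)$ and $\Pi_{jj}^3(p_j-1)^2$. Hence
$$
g(x)=(x-1)+b(x-1)^2\quad\Longrightarrow\quad h_g^\infty(p)=(p-1)+\rho\,b\,(p-1)^2+\text{const}.
$$
Extra sources damp the curvature by the factor $P/Q$. The vectorization must therefore be more curved than the link it is meant to capture.

**Log-uniform powers.** If $\log p$ is uniform and $r=p_+/p_-$, then
$$
\rho_c=1-\frac{2(r-1)}{(r+1)\log r}.
$$
For $r=4$, $10$ and $100$, a consistent vectorization exists up to about $7.4$, $3.5$ and $1.7$ sources per sensor.

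## 5 Discussion

With an invertible mixing matrix, source modeling can be avoided because of an exact invariance. We have shown that it can still be avoided when sources outnumber sensors, for a different reason. Crosstalk between sources and variability between subjects spread over many directions of the tangent space, where they act as a penalty. The contribution of each source stays in one direction. In practice, this suggests tuning the function applied to the eigenvalues along with the ridge parameter.

These results are asymptotic and averaged over the weights, and we have not tested them on recordings. They assume i.i.d. powers and isotropic variability, and do not include the correlated noise block allowed in [1]. Neighboring dipoles on a dense cortical grid are coherent, so our sources should be read as well-separated generators. Whether a spectral vectorization can match the oracle between $Q=P^{1+o(1)}$ and $Q=P^{3/2}$ remains open.

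## 6 Appendix

We write $a\lesssim b$ for an inequality up to a constant independent of the dimensions. A matrix is called *bounded* if its operator norm is $\lesssim1$. Its rows and columns then have bounded Euclidean norms.

### 6.1 A seminorm for negligible features

We use three standard facts [17, 18].

- For symmetric matrices, $\|g(X)-g(Y)\|_F\le\operatorname{Lip}(g)\|X-Y\|_F$. Thus $g(S)$ is $O(\operatorname{Lip}g)$-Lipschitz in $(p_1,\dots,p_Q,A)$.
- A scalar $\beta$-Lipschitz function of these variables has fourth central moment $\lesssim\beta^4$. This follows from (A3) and the tensorized Poincaré inequality for the powers.
- If $F$ is a function of independent variables and $F_j$ does not depend on the $j$-th one, then $\operatorname{Var}F\le\sum_j\mathbb E|F-F_j|^2$ (Efron–Stein).

For a real or complex random matrix $R$, let $\operatorname{Cov}R$ be its covariance operator on the space of matrices, and put
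$$
\|R\|_\star=\big(Q^{-1}\|\operatorname{Cov}R\|_{\rm HS}^2\big)^{1/4}.
$$
This is a multiple of the Schatten 4-norm of the map $B\mapsto\langle B,R-\mathbb ER\rangle\in L^2$, so it is a seminorm. Write $T_h=\sum_jh(p_j)u_ju_j^\top$. We need four properties.

**(N1)** If $R,R'$ are independent and centered, then $\mathbb E|\langle R,R'\rangle|^2\le Q\|R\|_\star^2\|R'\|_\star^2$. Indeed, the left side is $\operatorname{Tr}(\operatorname{Cov}R\operatorname{Cov}R')$.

**(N2)** Since $\langle u_ju_j^\top,u_ku_k^\top\rangle=\Pi_{jk}^2$, the Minkowski and Cauchy–Schwarz inequalities give
$$
\|T_h\|_\star\le(\rho+\mu)\sqrt{\operatorname{Var}h},\qquad \rho^2\le\frac1Q\sum_j\|u_j\|^4\le\rho^2+\mu^2,
$$
$$
\frac1Q\sum_{j,k}(\Pi_{jk}^2-\rho^2\mathbf 1_{j=k})^2\le\mu^2(2\rho+\mu)^2 .
$$

**(N3)** If $\psi$ is centered with unit variance and $M_j=\mathbb E[R\,\psi(p_j)]$, then $\sum_j\|M_j\|_F^2\le Q\|R\|_\star^2$. Indeed, Bessel's inequality gives $\sum_jM_j\otimes M_j\preceq\operatorname{Cov}R$, and the left operator has rank at most $Q$.

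**(N4)** If $R$ is $\beta$-Lipschitz in the powers and $A$, then $\|R\|_\star^4\lesssim\beta^2\,\mathbb E\|R\|_F^2/Q$. Indeed, $\operatorname{Cov}R$ has norm $\lesssim\beta^2$ and trace at most $\mathbb E\|R\|_F^2$.

### 6.2 Additive decomposition of the features

**Lemma 6.** *Suppose $\delta:=\mu+(Q/P^2)^{1/4}\le1$. For each $n\ge1$ there is a real polynomial $\theta_n$ of degree $n$, with coefficients $O_n(1)$ and leading coefficient $\kappa_0^2\rho^{n-1}$, such that*
$$
\|S^n-T_{\theta_n}\|_\star=O_n(\delta^{1/8}),\qquad \min_c\|\mathbb ES^n-cI\|_F=O_n(Q^{1/2}\delta^{1/8}).
$$
*The constants depend only on $n$, $\Lambda$ and the law of $p$.*

**Proof.** *Step 1: an effective power.* In a basis where $U=[I\ \ 0]$, the pairs in (A1) are $(O,O\oplus O'')$. Invariance under these pairs gives, for small complex $x$,
$$
\mathbb E[(I-xAA^\top)^{-1}A]=\kappa(x)U,\qquad
\mathbb E[A^\top(I-xAA^\top)^{-1}A]=s(x)I+\tilde s(x)(\Pi-\rho I).
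$$
It also shows that $\mathbb E(I-xAA^\top)^{-1}$ is scalar. The three functions are analytic and bounded, with $\kappa(0)=\kappa_0$ and $s(0)=\rho$.

Let $|z|\le z_0$, where $z_0$ is a small constant. The implicit constants in Steps 1–4 do not increase when $z_0$ is reduced. Set
$$
\phi(p)=\frac1{1-z\,s(z\ell)(p-\ell)},\qquad t(p)=(p-\ell)\phi(p).
$$
On the disc $|\ell-1|\le1$, the map $\ell\mapsto\mathbb E[p\phi(p)]/\mathbb E\phi(p)$ equals $1+O(z)$ and has derivative $O(z)$. It therefore has a unique fixed point $\ell=\ell(z)$, analytic in $z$. For this choice,
$$
\mathbb E\,t(p)=0 .
$$
We abbreviate $s=s(z\ell)$, $\kappa=\kappa(z\ell)$ and $t_j=t(p_j)$. Note that $\phi=1+zst$.

*Step 2: resolvent identities.* Let $b_j$ be the columns of $A$, and define
$$
G=(I-zS)^{-1},\quad G_0=(I-z\ell AA^\top)^{-1},\quad \Gamma=A^\top G_0A-sI,\quad e_j=b_j^\top Gb_j-s\phi(p_j).
$$
Let $G^{(j)}$ be $G$ with $p_j$ replaced by $\ell$, and let $v_j=G^{(j)}b_j$. The identity $G-G^{(j)}=z(p_j-\ell)v_jb_j^\top G$ gives
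$$
Gb_j=\big(\phi(p_j)+z(p_j-\ell)e_j\big)v_j,\qquad
G-G^{(j)}=z\big(t_j+z(p_j-\ell)^2e_j\big)v_jv_j^\top. \tag{8}
$$
The first scalar factor is $1+O(z)$, so $V=[v_1,\dots,v_Q]$ is bounded.

Consider the bounded matrix $\Xi=GA\,\phi(D)^{-1}-G_0A$. From $G-G_0=zGA(D-\ell)A^\top G_0$ and (8), we obtain
$$
\Xi=zGA(D-\ell)\Gamma=zV\operatorname{diag}(t_l)\,\Gamma+z^2V\operatorname{diag}\big((p_l-\ell)^2e_l\big)\Gamma. \tag{9}
$$
Moreover,
$$
e_j=\phi(p_j)\big((A^\top\Xi)_{jj}+\Gamma_{jj}\big). \tag{10}
$$

*Step 3: a self-bounding estimate.* For a $Q\times Q$ random matrix, write $\|X\|_4^4=Q^{-1}\sum_{k,j}\mathbb E|X_{kj}|^4$. In this step, we condition on $A$. Let
$$
\gamma=\|\Gamma\|_4,\qquad \epsilon=\sup_W\|W^\top\Xi\|_4,
$$
where $W$ ranges over deterministic complex $P\times Q$ matrices of norm at most one. Both numbers are $\lesssim1$. By (10),
$$
Q^{-1}\sum_j\mathbb E|e_j|^4\lesssim(\epsilon+\gamma)^4. \tag{11}
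$$

Fix $W$, and put $X=W^\top\Xi$, $Y=W^\top V$ and $J=V^\top A$. These matrices are bounded. Split $X=X'+X''$ according to the two terms of (9). For each $j$,
$$
\sum_k|X''_{kj}|^4\lesssim|z|^8\Big(\sum_l|\Gamma_{lj}|^2|e_l|^2\Big)^2\lesssim|z|^8\sum_l|\Gamma_{lj}|^2|e_l|^4 .
$$
Summing over $j$ and using (11) gives $\|X''\|_4\lesssim|z|^2(\epsilon+\gamma)$.

Let $F(x)=\bar x|x|^2$, so that $|F(x)-F(x')|\lesssim|x-x'|(|x|^2+|x-x'|^2)$. For $l\ne j$, replacing $p_l$ by $\ell$ changes $X_{kj}$ by $O(|Y_{kl}J_{lj}|)$, by (8). Neither the modified entry nor $Y_{kl}$ depends on $p_l$, and $\mathbb Et_l=0$. Hence
$$
\big|\mathbb E[t_lY_{kl}F(X_{kj})]\big|\lesssim\mathbb E\big[|Y_{kl}|^2(|X_{kj}|^2+|J_{lj}|^2)\big].
$$
The sum of the right side over $k,l$ is $\lesssim1$. The terms with $l=j$ also have a bounded sum, since $\sum_k|Y_{kj}||X_{kj}|^3\lesssim1$. It follows that
$$
\frac1Q\Big|\sum_{k,j}\mathbb E[X'_{kj}F(X_{kj})]\Big|\lesssim\frac1Q\sum_j\max_l|\Gamma_{lj}|\le\gamma .
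$$
Now write $|X_{kj}|^4=(X'_{kj}+X''_{kj})F(X_{kj})$, apply Hölder's inequality to the second part, and take the supremum over $W$:
$$
\epsilon^4\lesssim\gamma+|z|^2(\epsilon+\gamma)\epsilon^3 .
$$
For $z_0$ small enough, this implies $\epsilon^4\lesssim\gamma$.

*Step 4: the covariance operator.* We now average over $A$ as well. The entries of $\Gamma$ and of $W^\top G_0A$ are $O(1)$-Lipschitz in $A$. By (A3) and Step 1,
$$
\mathbb E\gamma^4\lesssim\delta^4,\qquad \|W^\top(G_0A-\kappa U)\|_4\lesssim\delta .
$$
By (8), the $j$-th column of $V-GA\phi(D)^{-1}$ has norm $\lesssim|e_j|$. Put $d_j=v_j-\kappa u_j$. Step 3 then gives
$$
\sup_W\big\|W^\top[d_1,\dots,d_Q]\big\|_4^4\lesssim\delta,\qquad Q^{-1}\sum_j\mathbb E|e_j|^4\lesssim\delta. \tag{12}
$$

Let $R=G-z\kappa^2T_t$. Since $t(\ell)=0$, formula (8) gives
$$
R-R|_{p_j=\ell}=zt_j\big(d_jv_j^\top+\kappa u_jd_j^\top\big)+z^2(p_j-\ell)^2e_jv_jv_j^\top .
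$$
Apply Efron–Stein to $\langle B,R\rangle$ for every $B$, conditionally on $A$. Up to a constant, $\operatorname{Cov}R$ is dominated by $\Sigma_0+\Sigma_1+\Sigma_2+\Sigma_3$. Here $\Sigma_0=\operatorname{Cov}\mathbb E[G\mid A]$. The other three operators have quadratic forms $\sum_j\mathbb E|\langle B,M_j\rangle|^2$, with $M_j=d_jv_j^\top$, $u_jd_j^\top$ and $e_jv_jv_j^\top$ respectively.

Let primes denote an independent copy. By Cauchy–Schwarz and (12), applied conditionally on the copy,
$$
\|\Sigma_1\|_{\rm HS}^2=\sum_{j,k}\mathbb E|d_j^*d_k'|^2|v_j^*v_k'|^2\lesssim(Q\delta)^{1/2}Q^{1/2}.
$$
The same bound holds for $\Sigma_2$. Likewise,
$$
\|\Sigma_3\|_{\rm HS}^2=\sum_{j,k}\mathbb E|e_je'_k|^2|v_j^*v_k'|^4\lesssim\sum_j\mathbb E|e_j|^2\lesssim Q\delta^{1/2}.
$$
Finally, $\Sigma_0$ has norm $\lesssim1/P$ by (A3), and trace $\lesssim P$. So $\|\Sigma_0\|_{\rm HS}^2\lesssim1\le Q\delta^{1/2}$. The Hilbert–Schmidt norm is monotone on positive operators, and we conclude that $\|R\|_\star\lesssim\delta^{1/8}$.

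*Step 5: extracting coefficients.* We have $G=\sum_nz^nS^n$. Define $\theta_n$ by
$$
\sum_{n\ge1}z^n\theta_n(p)=z\kappa^2t(p)=\sum_{k\ge1}z^k\kappa^2s^{k-1}(p-\ell)^k .
$$
As $\kappa,s,\ell$ are bounded analytic functions of $z$, real for real $z$, these polynomials have the stated form. Cauchy's formula on $|z|=z_0$ and the triangle inequality for $\|\cdot\|_\star$ give the first estimate.

For the second, note that $G-G_0=z(\Xi+G_0A)\,t(D)A^\top G_0$. Therefore
$$
\mathbb E[G\mid A]-G_0=zMA^\top G_0,\qquad M=\mathbb E[\Xi\,t(D)\mid A].
$$
Take $W$ to be a constant multiple of $\overline M$ in the definition of $\epsilon$. Jensen's inequality on the diagonal entries gives $Q^{-1}\sum_j\|M_{\cdot j}\|^8\lesssim\epsilon^4$. Hence $\mathbb E\|M\|_F^2\lesssim Q\delta^{1/4}$. Since $\mathbb EG_0$ is scalar, Cauchy's formula finishes the proof. ∎

For a polynomial $g=\sum_ng_nx^n$, let $\theta_g$ be the centered version of $\sum_{n\ge1}g_n\theta_n$.

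**Lemma 7.** *In the proportional regime, $\|g(S)-T_{h_g}\|_\star\to0$ for every Lipschitz $g$.*

**Proof.** First let $g$ be a polynomial. By Lemma 6 and (N3), uniformly over centered $\psi$ of unit variance,
$$
\mathbb E[h_g\psi]=\frac1{\rho^2Q}\sum_ju_j^\top\mathbb E[g(S)\psi(p_j)]u_j=\frac{\sum_j\|u_j\|^4}{\rho^2Q}\,\mathbb E[\theta_g\psi]+o(1).
$$
By (N2), $\operatorname{Var}(h_g-\theta_g)\to0$, and the claim follows.

A Lipschitz $g$ is the uniform limit of its Bernstein polynomials, whose Lipschitz constants are at most $\operatorname{Lip}g$. The map $g\mapsto h_g$ is linear, with $|h_g|\le2\|g\|_\infty/\rho$. By (N2) and (N4), the approximation errors tend to zero in $\|\cdot\|_\star$, uniformly in $P$. ∎

### 6.3 Proof of Theorem 1

**Lemma 8.** *Let $N=O(Q)$, let $h$ be centered and uniformly bounded, and let $\Psi$ be uniformly bounded and Lipschitz on $\mathbb R$. Let a symmetric matrix $\tilde K$ and a vector $\tilde k$ be polynomially bounded functions of the powers and mixing matrices, with $\tilde K$ depending only on the training subjects. Then*
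$$
\mathbb E\big(\tilde k^\top\Psi(\tilde K)y-k_h^\top\Psi(K_h)y\big)^2\lesssim\mathbb E\|\tilde k-k_h\|^2+Q^{-1}\mathbb E\|\tilde K-K_h\|_F^2+o(1).
$$

**Proof.** The matrices $X_h,X_f$ are bounded outside an event of probability $O(e^{-Q})$ [19, Theorem 4.4.5]. This event contributes $o(1)$. On its complement, the conditional covariance $K_f+\sigma^2I$ of $y$ is bounded. It remains to bound the mean squared norm of
$$
\Psi(\tilde K)(\tilde k-k_h)+\big(\Psi(\tilde K)-\Psi(K_h)\big)k_h .
$$
Given the training subjects, $\mathbb E[k_hk_h^\top]=\operatorname{Var}(h)K_h/Q$. The Frobenius Lipschitz bound for $\Psi$ concludes. ∎

In particular, for two uniformly bounded centered links and fixed $\lambda>0$, an entrywise second moment computation gives
$$
\mathbb E\big(\hat y_{\rm src}(h,\lambda)-\hat y_{\rm src}(h',\lambda)\big)^2\lesssim\operatorname{Var}(h-h')+o(1). \tag{13}
$$

**Lemma 9.** *Assume $Q=P^{1+o(1)}$, $\mu=o(\rho)$, $N\to\infty$ and $N=O(Q)$. Let $\Phi$ be a symmetric matrix function of the powers and $A$, with operator norm and Lipschitz constant at most $P^{o(1)}$. Suppose $\|\Phi-T_h\|_\star=o(\rho)$ for a uniformly bounded centered $h$, and put*
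$$
\tau^0=\frac{\mathbb E\|\Phi^\circ\|_F^2}{\rho P}-\operatorname{Var}h .
$$
*Then $\tau^0\ge-o(1)$, and the left side of (4), with link $h$, is $o(\rho^4)$. If $\tau_*=\tau^0+o(1)$, $\tau\le\tau_*$ and $\lambda>0$ is fixed, the predictor (2) is within $o(1)$ in $L^2$ of $\hat y_{\rm src}(h,\lambda+\tau_*-\tau)$.*

**Proof.** If $h\neq0$, take $\psi=h/\sqrt{\operatorname{Var}h}$. Bessel's inequality, (N2) and (N3) give
$$
\mathbb E\|\Phi^\circ\|_F^2\ge\sum_j\|\mathbb E[\Phi\psi(p_j)]\|_F^2\ge\rho^2Q\,(\operatorname{Var}h-o(1)).
$$
This is the first claim, which is trivial if $h=0$.

By (N1) and (N2), replacing $\Phi^\circ$ by $T_h$ changes $\langle\Phi_1^\circ,\Phi_2^\circ\rangle$ by $o(\rho^2\sqrt Q)$ in $L^2$. The result is $\sum_{j,k}\Pi_{jk}^2h(p_{1,j})h(p_{2,k})$. The last inequality of (N2) gives the second claim.

Let $K^\circ,k^\circ$ be defined as $K,k$, but centered at $\mathbb E\Phi$, and put $\Delta=K^\circ-K_h-\tau_*I$. By the second claim, the off-diagonal entries of $\Delta$ and the entries of $k^\circ-k_h$ have mean square $o(1/Q)$. The diagonal entries of $\Delta$ have mean $o(1)$. Their variance is also $o(1)$, because $\|\Phi^\circ\|_F^2$ has Lipschitz constant at most $P^{1/2+o(1)}$. Thus
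$$
\mathbb E\|\Delta\|_F^2=o(N),\qquad \mathbb E\|k^\circ-k_h\|^2=o(1).
$$
With $H=I-\mathbf 1\mathbf 1^\top/N$, we have $K=HK^\circ H$ and $k=H(k^\circ-K^\circ\mathbf 1/N)$. Therefore
$$
K-\tau_*I-K_h=H\Delta H+(HK_hH-K_h)+\tau_*(H-I),
$$
$$
k-k_h=H(k^\circ-k_h)-H(\Delta+K_h)\mathbf 1/N+(H-I)k_h .
$$
The projector $I-H$ has rank one, $\mathbb E\|K_h\|^2\lesssim1$, and $\mathbb E\|(H-I)k_h\|^2\lesssim1/Q$. So the first line has mean squared Frobenius norm $o(Q)$, and the second has mean squared norm $o(1)$.

Apply Lemma 8 with $\tilde K=K-\tau_*I$, $\tilde k=k$ and $\Psi(x)=((x+\tau_*-\tau)_++\lambda)^{-1}$. Since $\mathbb E\bar y^2\lesssim1/N$, the last claim follows. ∎

Lemmas 7 and 9 prove (4) and (5).

For the converse, put $\xi_{i,j}=p_{i,j}-1$. Then $\langle\Phi_1^\circ,\Phi_2^\circ\rangle=\sum_{j,k}\Pi_{jk}^2\xi_{1,j}\xi_{2,k}$. Project the difference in (4) on the span of the orthogonal variables $\xi_{1,j}\xi_{2,k}$. For some $c\ge0$, the left side of (4) is at least
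$$
\frac{\operatorname{Var}(p)^2}Q\sum_{j,k}(\Pi_{jk}^2-c^2\mathbf 1_{j=k})^2\ge\frac{\operatorname{Var}(p)^2}Q\sum_{j,k}(\Pi-cI)_{jk}^4\ge\frac{\operatorname{Var}(p)^2\mu^4}{16}.
$$
The last step uses that $\rho$ is the average of the $\Pi_{jj}$. ∎

### 6.4 Proof of Theorem 2

(a) Fix $0<\eta<1$ and a centered polynomial $q$ with $\|q-f\|_\infty\le\eta$. By Lemma 6, the equation $\theta_g=q$ is a triangular system with diagonal entries $\kappa_0^2\rho^{n-1}$. It has a solution $g$ of the same degree as $q$. Its coefficients are $O(1)$ in the proportional regime, and at most $P^{o(1)}$ in the other regime, where $\delta$ decays as a power of $P$. In both cases, $\|g(S)-T_q\|_\star=o(\rho)$.

By Lemma 9 with $\tau=\tau_*=(\tau^0)_+$, and by (13),
$$
\limsup_P\mathbb E\big(\hat y(g,\sigma^2,\tau)-\hat y_{\rm src}(f,\sigma^2)\big)^2\lesssim\eta^2,
$$
with a constant independent of $q$. This mean square is the excess risk over $\mathcal R^*$, because $\hat y_{\rm src}(f,\sigma^2)$ is the oracle's conditional mean. Let $\eta\to0$ slowly with $P$.

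(b) Removing $n=\lfloor\sqrt N\rfloor$ subjects from the oracle's sample amounts to setting $n$ rows of $X_f$ to zero. This changes $K_f$ by $O(n)$ and $k_f$ by $O(n/Q)$ in mean squared norm. By Lemma 8, the oracle's prediction changes by $o(1)$ in $L^2$.

For fixed $\eta$, the triples found in (a) lie in a bounded finite-dimensional set. This remains true after absorbing $\sqrt\rho$ in $g$. Perturb such a triple by $\eta'$. Then $\theta_g$ and $\tau^0$ move by $O(\eta')$, and so does the filter $\Psi$ in sup norm. By Lemma 9, (13) and the bounds in the proof of Lemma 8, the prediction moves by $O(\eta')+o(1)$ in $L^2$. A finite set of rational triples therefore contains, for every large $P$, one with excess risk $O(\eta^2)$. Take $M$ large enough to include this set.

It remains to justify the selection. Each candidate has the form $\beta_0+\langle B,\Phi^\circ\rangle$. Since $x/((x-\tau)_++\lambda)^2$ is bounded for $x\ge0$,
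$$
\|B\|_F^2\lesssim\|y\|^2/P,\qquad |\beta_0|\le|\bar y|+\|B\|_F\|\overline\Phi-\mathbb E\Phi\|_F .
$$
Given the powers and mixing matrices, $\|y\|^2$ has mean $\lesssim N$. Also $\mathbb E\|\overline\Phi-\mathbb E\Phi\|_F^2\lesssim P/N$. Hence $\mathbb E(\beta_0^2+\|B\|_F^2)\lesssim1$.

Given the fit and $\alpha$, the residual on a new subject has fourth moment $\lesssim(1+\beta_0^2+\|B\|_F^2+\|\alpha\|^2)^2$. So each held-out error is within $O(n^{-1/2})$ in $L^1$ of the corresponding conditional risk. The selected fit thus has risk at most $o(1)$ above the best of the $M$ candidates. ∎

### 6.5 Proof of Theorem 3

**The limiting link.** For shared mixing, $s=\rho/(1-z\ell)$. Put $\zeta=1/z$ and $w(\zeta)=\ell+(\zeta-\ell)/\rho$. Then
$$
-zs\,\phi(p)=\frac1{p-w}.
$$
Since $\mathbb E\phi=1$, we get $m(w)=-zs=1/(\ell-w)$, which is the equation $Z(w)=\zeta$. These quantities are continuous in $\rho$, so we may pass to its limit.

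Let $\nu_p^P$ be the measure of mass $P/Q$ on $[p_-,p_+]$ defined by
$$
\int g\,d\nu_p^P=Q^{-1}\sum_j\mathbb E[u_j^\top g(S)u_j\mid p_j=p].
$$
By the bound on $e_j$ in (12), for large $|\zeta|$ its Stieltjes transform tends to $1/(p-w(\zeta))$ in mean square over $p$. The transforms are equicontinuous in $p$, so they converge for every $p\in[p_-,p_+]$. Thus $\nu_p^P$ converges weakly to a measure $\nu_p$ satisfying (6) for large $|\zeta|$, and $h_g\to h_g^\infty$ pointwise and boundedly.

Formula (6) with $p=1$ extends $w$ analytically to $\mathbb C\setminus[p_-,p_+]$, and shows that it preserves the upper half-plane $\mathbb C^+$. Both (6) and $Z(w(\zeta))=\zeta$ extend by analytic continuation. For any real $p$, the function $1/(p-w(\zeta))$ preserves $\mathbb C^+$ and is asymptotic to $-\rho/\zeta$. So (6) defines a positive measure $\nu_p$ of mass $\rho$ for all real $p$.

**The bias.** Write $h=h_g^\infty$ and $R=\Phi^\circ-T_h$. By Lemma 7 and (N2), $\|R\|_\star\to0$. Let $c$ minimize $\operatorname{Var}(f-ch)$, and let $b^2$ be the minimum.

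For the upper bound, take $B=c\rho^{-2}\sum_j\alpha_ju_ju_j^\top$. Then $\mathbb E\|B\|_F^2\lesssim1$ and $\|B\|_\star\lesssim Q^{-1/2}$. By (N1) and (N2), $\langle B,\Phi^\circ\rangle=c\sum_j\alpha_jh(p_j)+o(1)$ in $L^2$. The risk tends to $\sigma^2+b^2$.

For the lower bound, suppose $b>0$. The function $\psi=(f-ch)/b$ is orthogonal to $h$, and $\mathbb E[f\psi]=b$. Put $M_j=\mathbb E[R\psi(p_j)]$. Bessel's inequality, conditionally on $(\alpha,\beta_0,B)$, gives
$$
\text{risk}-\sigma^2\ge\mathbb E\sum_j\big(b\alpha_j-\langle B,M_j\rangle\big)^2\ge b^2-2b\,\mathbb E\Big\langle B,\sum_j\alpha_jM_j\Big\rangle .
$$
By (N3), $\mathbb E\|\sum_j\alpha_jM_j\|_F^2\le\|R\|_\star^2\to0$. Cauchy–Schwarz completes the proof of (a).

**The geometric vectorization.** For $\zeta\le0$, formula (6) at $p=p_-$ gives
$$
0<\frac1{p_--w(\zeta)}\le\frac\rho{p_--\zeta},\qquad\text{so}\qquad w(\zeta)\le\frac\zeta\rho-\Big(\frac1\rho-1\Big)p_- .
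$$
Using $\log x=\int_{-\infty}^0\big((1-\zeta)^{-1}-(x-\zeta)^{-1}\big)d\zeta$, we find
$$
(h_{\log}^\infty)'(p)=\rho^{-2}\int_{-\infty}^0\frac{d\zeta}{(p-w(\zeta))^2}.
$$
Since $\rho<1$, the right side is analytic on a neighborhood of $[0,\infty)$. No multiple of it can equal $1/p$ on an interval. This proves (b).

**The threshold.** Put $\chi(w)=|m(w)|^2/\mathbb E|p-w|^{-2}$. Direct computation gives
$$
\operatorname{Im}Z(w)=\Big(1-\frac{1-\rho}{\chi(w)}\Big)\operatorname{Im}w\quad(w\in\mathbb C^+),\qquad
Z'(w)=1-\frac{1-\rho}{\chi(w)}\quad(w<p_-). \tag{14}
$$
On $(-\infty,p_-)$, the derivative of $\chi$ has the sign of
$$
\big(\mathbb E(p-w)^{-2}\big)^2-\mathbb E(p-w)^{-1}\,\mathbb E(p-w)^{-3},
$$
which is negative by Cauchy–Schwarz. Also $\chi(0)=1-\rho_c$.

*Suppose $\rho>\rho_c$.* Choose $w_1\in(0,p_-)$ with $\chi(w_1)>1-\rho$, and let $x_1=Z(w_1)$. By (14), $Z$ maps $(-\infty,w_1)$ onto $(-\infty,x_1)$ with positive derivative. Its analytic inverse agrees with $w(\cdot)$ near $-\infty$, and hence continues $w(\cdot)$ across this half-line with real values below $w_1$.

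By Stieltjes inversion, for $p\ge p_-$ the measure $\nu_p$ is supported in $[x_1,\infty)$, and
$$
\int\frac{d\nu_p(x)}{x-Z(w)}=\frac1{p-w}\qquad(w\le0).
$$
Since $x_1>Z(0)$ and $Z(w)\sim\rho w$ at $-\infty$, the derivative (7) is bounded. Up to a constant, for $x\ge x_1$,
$$
g_*(x)=\rho^2\int_{-\infty}^0\Big(\frac1{x_1-Z(w)}-\frac1{x-Z(w)}\Big)dw .
$$
The integrand is nonnegative, so Tonelli's theorem gives
$$
\rho^{-2}\int g_*\,d(\nu_p-\nu_1)=\int_{-\infty}^0\Big(\frac1{1-w}-\frac1{p-w}\Big)dw=\log p .
$$

*Suppose $\rho\le\rho_c$.* By (14), $\chi>1-\rho$ on $w(\mathbb C^+)$. We claim that the closure of this set avoids $(0,p_+]$.

At $p_0\in(0,p_-)$, the function $\chi$ is continuous and $\chi(p_0)<\chi(0)\le1-\rho$. If $w\to p_0\in[p_-,p_+]$ within $\mathbb C^+$, then $\mathbb E|p-w|^{-2}\to\infty$ by Fatou's lemma. Moreover, for every $\eta>0$,
$$
|m(w)|\le\eta^{-1}+\mathbb P(|p-w|<\eta)^{1/2}\big(\mathbb E|p-w|^{-2}\big)^{1/2}.
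$$
The density is bounded, so $\chi(w)\to0$. The claim follows.

Let $g$ be Lipschitz. Modifying it outside $[p_-,p_+]$, we may assume that it has compact support. By the claim, the functions
$$
p\mapsto\frac1{2\pi i}\int g(x)\Big(\frac1{p-w(x+i\eta)}-\frac1{p-\overline{w(x+i\eta)}}\Big)dx
$$
are analytic and locally bounded, uniformly in $\eta>0$, on a complex neighborhood of $(0,p_+]$. For real $p$, they tend to $\int g\,d\nu_p$ as $\eta\to0$.

By Vitali's theorem, $p\mapsto\int g\,d\nu_p$ is analytic on $(0,p_+)$. It is also bounded by $\rho\|g\|_\infty$. If $\log p$ were an affine function of it on $[p_-,p_+]$, the same would hold on $(0,p_+)$, where the logarithm is unbounded. By (a), $g$ is not consistent. ∎

### 6.6 Proof of Theorem 4

Write $A=\kappa_0(I+E)U$ and $\Sigma=UDU^\top$, so that $p_-I\preceq\Sigma\preceq p_+I$.

(a) Clipping modifies $E$ with probability $o(1)$. Without it, $S$ is a function of $(I+E)\Sigma^{1/2}$. Given the powers, this matrix has mean $\Sigma^{1/2}$ and independent Gaussian rows of covariance $\Sigma/P$.

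Changing $p_j$ changes $\Sigma$ by $O(\|u_j\|^2)$ in Frobenius norm. The Kullback–Leibler divergence between the two Gaussian laws is thus $\lesssim P\|u_j\|^4$. By Pinsker's inequality, the laws of $S$ given two values of $p_j$ differ in total variation by $O(\sqrt P\|u_j\|^2)+o(1)$.

Let $\hat f_j=\mathbb E[f(p_j)\mid S]$. As $f$ is centered and bounded,
$$
\mathbb E\hat f_j^2=\mathbb E[f(p_j)\hat f_j]\lesssim\sqrt P\|u_j\|^2+o(1).
$$
The best predictor is $\sum_j\alpha_j\hat f_j$. The variance it explains is $Q^{-1}\sum_j\mathbb E\hat f_j^2\lesssim P^{3/2}/Q+o(1)$, which tends to zero.

On the other hand, the $u_ju_j^\top$ are linearly independent for almost every $U$ when $Q\le P(P+1)/2$. The matrix $I+E$ is invertible with probability tending to one. Given $LA_0$, equation (1) is then a linear system with a unique solution for the powers.

(b) The law of $E$ is invariant under left and right orthogonal maps. Hence
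$$
\mathbb E[S\mid D]=\kappa_0^2\Sigma+(1-\kappa_0^2)P^{-1}\operatorname{Tr}(\Sigma)I .
$$
Gaussian concentration gives $\operatorname{Var}(u_j^\top Su_j\mid D)\lesssim\|u_j\|^4/P$, and (N2) gives $\operatorname{Var}(P^{-1}\operatorname{Tr}\Sigma)\lesssim1/Q$. Put $\hat p_j=1+u_j^\top(S-I)u_j/(\kappa_0\rho)^2$. By (N2),
$$
\frac1Q\sum_j\mathbb E(\hat p_j-p_j)^2\lesssim\frac{\mu^2}{\rho^2}+\frac1{\rho^2P}\to0 .
$$
Clip $\hat p_j$ to $[p_-,p_+]$. Since $f$ is uniformly continuous, the risk of $\sum_j\alpha_jf(\hat p_j)$ tends to $\sigma^2$. ∎

### 6.7 Proof of Proposition 5

Both means are affine-equivariant. So $\overline C=L\overline SL^\top$, where $\overline S$ is the corresponding mean of the additional $S_i$. Up to a rotation, the features are $g(\overline S^{-1/2}S\overline S^{-1/2})$.

For the average, the matrix Bernstein inequality [19] gives $\|\overline S-I\|\to0$ in probability. The features then differ from $g(S)$ by $o(\sqrt P)$ in Frobenius norm.

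For the geometric mean, monotonicity [20] gives $p_-I\preceq\overline S\preceq p_+I$. Let $c=P^{-1}\mathbb E\operatorname{Tr}\log S$. Half the mean squared geometric distance to the $S_i$ is 1-strongly geodesically convex. The distance from $e^cI$ to its minimizer is thus at most the norm of its gradient at $e^cI$:
$$
\|\log\overline S-cI\|_F\le\Big\|\frac1n\sum_i\log S_i-cI\Big\|_F .
$$
By Lemma 6 and polynomial approximation, the right side has mean square $o(P)+O(P/n)$. With probability tending to one, the features therefore differ from $\log S-cI$ by $o(\sqrt P)$ in Frobenius norm.

In both cases, the difference is $O(1)$-Lipschitz in the powers and $A$. By (N4), it tends to zero in $\|\cdot\|_\star$. It also changes $\tau^0$ by $o(1)$. The conclusion of Lemma 7 and the hypotheses of Lemma 9 thus hold for the new features, and the proofs above apply unchanged. ∎
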